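\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Th}{\mathcal{T}}
\newcommand{\Ar}{\mathcal{A}}

\title{Synchronization of electrically coupled resonate-and-fire neurons:
a short proof for the phase model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gap junction transmits both the spikes of a neuron and its voltage
between spikes. Chartrand, Goldman and Lewis separated these two effects
in the phase model of weakly coupled resonate-and-fire neurons. We give
short proofs of their main analytical conclusions for non-grazing,
linearly stable cycles with one spike per period. A convergent series of
interspike intervals justifies the adjoint method across the reset. The
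phase response curve is then a complex constant divided by the velocity,
and one product of complex numbers shows that the spike always promotes
synchrony. The subthreshold effect on synchrony is a signed area. For
weak damping, away from the singularity of the phase response curve,
this area is close to that of a circular segment and is therefore
positive. The shear created by the reset does not change the area at
leading order. Its leading contribution to the interaction function is
even, and cancels in a symmetrically coupled pair.
\end{abstract}

\section{Introduction}

Electrical synapses pull the voltages of two neurons toward each other,
but they need not bring the spikes of those neurons into step. The
outcome depends on the shape of the spike and on the voltage trajectory
that follows it. In leaky integrate-and-fire neurons, for example, the
subthreshold part of the coupling opposes synchrony \cite{LR,LS}.
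Chartrand, Goldman and Lewis \cite{CGL} showed that resonant neurons
behave differently. In the phase reduction of the resonate-and-fire
model, they found that the spike always promotes synchrony, and that for
weak damping the subthreshold voltage does too, except near a boundary
of the spiking regime. The subthreshold effect is largest when a voltage
plateau follows the spike. They also identified a reset-induced shear,
which can oppose synchrony in asymmetric networks.

These findings rest on the phase response curve (PRC) of a discontinuous
limit cycle. Ladenbauer et al.\ \cite{Lad} obtained a boundary condition
for the adjoint equation in one neuron model, and this approach remains
in use \cite{CC}. Shirasaka et al.\ \cite{SKN} treated general hybrid
systems using saltation matrices, isochrons and the eigenvectors of the
monodromy matrix. Another route to the phase is to glue the hybrid
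system into a smooth one, either after a reduction of dimension
\cite{BRS} or under the assumption that the reset is invertible
\cite{KS}. The short derivations of the boundary condition in \cite{CGL}
and, for continuous trajectories, in \cite{Park} assume that a
differentiable phase is already available.

Our aim is a short proof of the whole chain of results. Since
\cite{CGL} contains no numbered theorem, we state its main analytical
conclusions as Theorem~\ref{thm:adjoint} (the adjoint method) and
Theorem~\ref{thm:main} (synchronization). Both concern non-grazing,
linearly stable cycles with one spike per period. Three observations
carry the proofs. The phase is a series that can be differentiated term
by term. The normalizing constant of the PRC has a sign fixed by the
stability of the cycle. Finally, the slope that governs subthreshold
synchrony is an area, which can be found without computing the
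interaction function. As in \cite{CGL}, statements about synchrony refer
to the phase model. We do not prove an averaging theorem for the full
network, and we do not revisit the numerical results or the nullcline
expansions of that paper.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:phase}
justifies the adjoint method. Section~\ref{sec:rf} states the
synchronization theorem and finds the PRC. Section~\ref{sec:pair} treats
the subthreshold and spike effects in a pair of cells, and
Section~\ref{sec:even} treats the shear. The appendix recovers the exact
interaction function of \cite{CGL}, which the other proofs do not need.

\section{Resonate-and-fire model}\label{sec:model}

\subsection{Hybrid models}

Let $f$ be a $C^1$ vector field on $\mathbb{R}^n$ with flow $F_t$, let
the threshold $\Th$ be a $C^1$ hypersurface, and let the reset
$R:\Th\to\mathbb{R}^n$ be a $C^1$ map, not necessarily invertible. The
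state follows $\dot x=f(x)$ until it reaches $\Th$, and then jumps to
$R(x)$. A \emph{cycle} is an arc
\[
\bar x(t)=F_t(x_0),\quad 0\le t\le T,\qquad
x_T=\bar x(T)\in\Th,\qquad R(x_T)=x_0 .
\]
Throughout, values at $t=0$ are taken just after the reset and values at
$t=T$ just before it. The cycle is \emph{regular} if $f(x_T)$ is not
tangent to $\Th$ and $\bar x(t)$ stays off the closure of $\Th$ for
$0\le t<T$. This excludes grazing and immediate repetition of the reset.

Near a regular cycle, the time $\tau(x)$ needed to reach the threshold
is $C^1$ by the implicit function theorem. (Just beyond the threshold we
let it take small negative values.) The state after the next reset,
\begin{equation}\label{eq:P}
P(x)=R\bigl(F_{\tau(x)}(x)\bigr),
\end{equation}
is therefore $C^1$ as well. We call the cycle \emph{stable} if every
eigenvalue of $DP(x_0)$ has modulus less than one.

\subsection{Resonate-and-fire model: reset, spikes, and coupling}

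The resonate-and-fire neuron has a voltage $v$ and an adaptation
variable $w$. Following Izhikevich \cite{Izh}, we combine them into one
complex variable:
\begin{equation}\label{eq:rf}
z=(v-v_{eq})+iw,\qquad \dot z=\mu z,\qquad \mu=-\lambda+i,
\qquad\lambda>0 .
\end{equation}
The cell fires when its voltage rises through $v_T$, so that
$\Th=\{v=v_T,\ \dot v>0\}$. The reset is
\begin{equation}\label{eq:reset}
R(v_T,w)=(v_R,\ \rho w+c),\qquad 0\le\rho\le1 .
\end{equation}
The hard and soft resets of \cite{CGL} are the cases $\rho=0$ and
$\rho=1$. A reset far below threshold models an after-hyperpolarization,
and one far above threshold models a plateau potential.

Each spike is a Dirac pulse of area $M\ge0$ added to the voltage. In a
network, cell $i$ receives the current $\sum_j k_{ij}(v_j-v_i)$, spikes
included.

\section{Phase reduction theory}\label{sec:phase}

\subsection{Phase mapping and PRC for hybrid models}

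The trajectory starting at $x$ has its $k$th reset at time
$t_k(x)=\sum_{j=0}^{k-1}\tau(P^jx)$. Its \emph{asymptotic phase} is its
eventual lead over the cycle,
\begin{equation}\label{eq:Theta}
\Theta(x)=\lim_{k\to\infty}\bigl(kT-t_k(x)\bigr)
=\sum_{j\ge0}\bigl(T-\tau(P^jx)\bigr).
\end{equation}
Summing return times is a classical way to construct the phase of a
smooth oscillator \cite{Har,CL}. It suits hybrid models because it never
inverts $P$.

\begin{theorem}\label{thm:adjoint}
Near a regular stable cycle, $\Theta$ exists and is $C^1$. The PRC
$Z(t)=\nabla\Theta(\bar x(t))$ is the unique solution on $[0,T]$ of
\begin{gather}
\dot Z=-Df(\bar x)^{\top}Z,\qquad Z\cdot f(\bar x)=1,
\label{eq:adjoint}\\
Z(T)\cdot u=Z(0)\cdot DR(x_T)u
\quad\text{for all $u$ tangent to $\Th$ at $x_T$.}\label{eq:bc}
\end{gather}
\end{theorem}

\begin{proof}
By stability, we can choose a norm and a ball $B$ about $x_0$ on which
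$\|DP\|\le\kappa<1$ and $D\tau$ is bounded. Then $P(B)\subset B$. Since
$\tau(x_0)=T$, the $j$th term of \eqref{eq:Theta} and its derivative are
$O(\kappa^j)$ uniformly on $B$, so $\Theta$ is $C^1$ there. Hence
$\Theta=T-\tau+\Theta\circ P$ is $C^1$ on $P^{-1}(B)$, which is a
neighborhood of the whole arc.

Flowing for a time $t$ lowers $\tau$ by $t$ and leaves $P$ unchanged,
while on the threshold $\tau=0$ and $P=R$. Thus, for $x$ near $x_0$ and
$y\in\Th$ near $x_T$,
\[
\Theta(F_t(x))=\Theta(x)+t,\qquad \Theta(y)=T+\Theta(R(y)).
\]
We differentiate these identities, as in \cite{BMH} and \cite{Park,CGL}
respectively. The $x$-derivative of the first says that
$Z(t)\cdot DF_t(x_0)\xi$ is constant for every vector $\xi$, which is
equivalent to the differential equation in \eqref{eq:adjoint}. Its
$t$-derivative is the normalization. The derivative of the second is
\eqref{eq:bc}.

Let $Y$ be the difference of two solutions, so that
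$Y\cdot f(\bar x)=0$. Given $\xi$, the vector
$u=DF_T(x_0)\xi+\bigl(D\tau(x_0)\xi\bigr)f(x_T)$ is tangent to $\Th$,
and $DR(x_T)u=DP(x_0)\xi$ by \eqref{eq:P}. Therefore
\[
Y(0)\cdot\xi=Y(T)\cdot DF_T(x_0)\xi=Y(T)\cdot u=Y(0)\cdot DP(x_0)\xi .
\]
As $1$ is not an eigenvalue of $DP(x_0)$, we get $Y(0)=0$, and so $Y=0$.
\end{proof}

Because $P^kx\to x_0$, the trajectory from $x$ approaches the periodic
solution $\bar x(t+\Theta(x))$, apart from shrinking time windows around
the resets. Thus \eqref{eq:Theta}, taken modulo $T$, is the phase in the
usual sense.

\subsection{The phase model and interaction function}

The phase model of the weakly coupled network is
\begin{equation}\label{eq:phase}
\dot\theta_i=\omega_i+\sum_j k_{ij}H(\theta_j-\theta_i),
\end{equation}
where the $\omega_i$ are the intrinsic frequencies. The interaction
function $H$ is the average of the coupling current against the voltage
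component $Z_v$ of the PRC. Let $v(t)$ now denote the voltage along the
cycle, without the spike, extended periodically. Then
$H=H_{sub}+H_{spike}$, where both parts are $T$-periodic and
\begin{align}
H_{sub}(\phi)&=\frac1T\int_0^T Z_v(t)\,[v(t+\phi)-v(t)]\,dt,
\label{eq:Hsub}\\
H_{spike}(\phi)&=\frac MT\,Z_v(T-\phi)\qquad(0<\phi<T).
\label{eq:Hspike}
\end{align}
We keep the convention of \cite{CGL} that a cell does not respond to
input during its own spike, so $H_{spike}(0)=0$. Synchrony will be
governed by two numbers, the slope of the odd part of $H_{sub}$ and the
jump of $H_{spike}$:
\[
s=\tfrac12\bigl[H_{sub}'(0^+)+H_{sub}'(0^-)\bigr],\qquad
\Delta H_{spike}=H_{spike}(0^+)-H_{spike}(0^-).
\]

\section{Phase reduction of the resonate-and-fire model}\label{sec:rf}

For the reset \eqref{eq:reset}, $P$ takes its values on the line
$v=v_R$. The eigenvalues of $DP(x_0)$ are therefore $0$ and the
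\emph{multiplier} $m=\partial P_w/\partial w$, and stability means
$|m|<1$. We write $E=e^{\mu T}$, so that $|E|<1$.

\begin{theorem}\label{thm:main}
Consider a regular stable cycle of \eqref{eq:rf}--\eqref{eq:reset}.
\begin{enumerate}
\item[(a)] There is a real constant $\sigma$, the \emph{shear}, such
that
\begin{equation}\label{eq:prc}
Z_v(t)-iZ_w(t)
=\frac{(1-\rho\bar E)\,e^{\mu(T-t)}}{(1-m)\,\dot v(T)}
=\frac{1+i\sigma}{\dot z(t)} .
\end{equation}
\item[(b)] If $M>0$, then $\Delta H_{spike}>0$.
\item[(c)] If $\lambda\le1$, then
\[
Ts=\frac{T-\sin T}{2}\,\bigl(1+O(\varepsilon)\bigr),\qquad
\varepsilon=\lambda\sqrt{1+\sigma^2}.
\]
In particular, $s>0$ whenever $\varepsilon$ is below a positive absolute
constant.
\item[(d)] If $\lambda\le1$, then
$H_{sub}=H_0-\sigma\bigl(Q+O(\lambda)\bigr)$, where $H_0$ and $Q$ depend
only on the orbit $z(t)$, and $Q$ is even and nonnegative.
\end{enumerate}
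The constants implied in (c) and (d) are absolute.
\end{theorem}

We prove (a) in this section, (b) and (c) in Section~\ref{sec:pair}, and
(d) in Section~\ref{sec:even}.

\subsection{Period and stability of spiking limit cycles}

We first note that $T<3\pi$. Continue the solution of \eqref{eq:rf} to
all times without resets. The extrema of $v-v_{eq}$ are $\pi$ apart,
alternate in sign and decrease in size. The time $T$ lies in an interval
$(t_*,t_*+\pi)$ on which $v$ rises. The preceding rise, which starts at
$t_*-2\pi$, sweeps a larger range and so also crosses the threshold.
That crossing must occur before time $0$. Hence $t_*<2\pi$ and $T<3\pi$.

Next we find the multiplier. A unit displacement of $w$ is the complex
number $i$, and the flow carries it to $iE$. Sliding this displacement
along $\dot z(T)$ onto the threshold leaves the $w$-component
\[
\Im(iE)-\Re(iE)\,\frac{\dot w(T)}{\dot v(T)}
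=\frac{\Re\bigl(\bar E\dot z(T)\bigr)}{\dot v(T)} .
\]
The reset multiplies this by $\rho$ to give $m$. Equivalently,
\begin{equation}\label{eq:key}
\Re\bigl[(1-\rho\bar E)\,\dot z(T)\bigr]=(1-m)\,\dot v(T).
\end{equation}
The right side is positive for every regular stable cycle.

\subsection{Resonate-and-fire PRC}

In terms of $\zeta=Z_v-iZ_w$, the conditions of
Theorem~\ref{thm:adjoint} read
\[
\dot\zeta=-\mu\zeta,\qquad \Re(\zeta\dot z)=1,\qquad
\Im\zeta(T)=\rho\Im\zeta(0).
\]
By uniqueness, it is enough to check them for the middle expression in
\eqref{eq:prc}. The differential equation is clear. It makes
$\zeta\dot z$ constant, and by \eqref{eq:key} this constant has real
part $1$; we call it $1+i\sigma$. The numerators at $t=T$ and $t=0$ are
$1-\rho\bar E$ and $E-\rho|E|^2$. Their imaginary parts are $\rho\Im E$
and $\Im E$, as required. This proves (a).

Geometrically, $\sigma$ is the tangent of the angle from the vector $Z$
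to the velocity. It vanishes exactly when the isochrons (the level sets
of $\Theta$) meet the cycle at right angles, which is the no-shear
condition of \cite{CGL}.

\section{Synchronization of two electrically coupled neurons}
\label{sec:pair}

\subsection{General considerations}

For two cells, put $\phi=\theta_1-\theta_2$ and
$\Delta\omega=\omega_1-\omega_2$. Splitting $H$ into odd and even parts
in \eqref{eq:phase} gives
\begin{equation}\label{eq:pair}
\dot\phi=\Delta\omega-(k_{12}+k_{21})H_{odd}(\phi)
+(k_{12}-k_{21})H_{even}(\phi).
\end{equation}
Suppose that $k_{12}=k_{21}=K>0$. If $M=0$ and $\Delta\omega=0$, then
$\dot\phi=-2Ks\phi+o(\phi)$, so synchrony attracts when $s>0$ and repels
when $s<0$. In general, the right side of \eqref{eq:pair} tends to
$\Delta\omega\mp K\Delta H_{spike}$ as $\phi\to0^\pm$. If
$|\Delta\omega|<K\Delta H_{spike}$, small phase differences therefore
reach zero in finite time, whatever the sign of $s$.

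\subsection{Subthreshold contribution}

\subsubsection*{The slope is an area}

For small $\phi>0$, the difference $v(t+\phi)-v(t)$ equals
$\phi\dot v(t)+o(\phi)$, except on the interval $(T-\phi,T)$, where it
equals $v_R-v_T+o(1)$. For $\phi<0$ the exceptional interval is
$(0,|\phi|)$, and the jump has the opposite sign. From \eqref{eq:Hsub},
\begin{align*}
TH_{sub}'(0^+)&=\int_0^T Z_v\dot v\,dt+Z_v(T)\,(v_R-v_T),\\
TH_{sub}'(0^-)&=\int_0^T Z_v\dot v\,dt+Z_v(0)\,(v_R-v_T).
\end{align*}
Integrals and edge terms of this kind are familiar in work on gap
junctions \cite{LS,DW}. The useful point here is that their average is
an area:
\begin{equation}\label{eq:area}
Ts=\Ar(Z_v,v),\qquad
\Ar(y,x)=\int_0^T\Bigl[y(t)-\frac{y(0)+y(T)}2\Bigr]\dot x(t)\,dt .
\end{equation}
Indeed, $\Ar(y,x)$ is the signed area $\oint y\,dx$ of the loop formed
by the curve $(x(t),y(t))$ and the chord that closes it.

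The bracket in \eqref{eq:area} equals
$\frac12\int_0^t\dot y-\frac12\int_t^T\dot y$, so
\begin{equation}\label{eq:double}
\Ar(y,x)=\frac12\iint_{0<t<t'<T}
\bigl[\dot y(t)\dot x(t')-\dot y(t')\dot x(t)\bigr]\,dt\,dt' .
\end{equation}
Thus $\Ar$ is bilinear, ignores additive constants, and satisfies
$\Ar(x,x)=0$. Let $\|\cdot\|$ be the $C^2$ norm on $[0,T]$. The
integrand is at most $2(t'-t)\|y\|\,\|x\|$ in absolute value, and hence
\begin{equation}\label{eq:bound}
|\Ar(y,x)|\le\tfrac16T^3\,\|y\|\,\|x\| .
\end{equation}

\subsubsection*{The loop is nearly a sheared circular segment}

Multiplying $z$ by a positive number divides $Z$ by that number and
changes neither $H_{sub}$ nor $\sigma$. We may therefore take
$|z(0)|=1$. Write $z(0)e^{it}=p(t)+iq(t)$, an arc of the unit circle. By
\eqref{eq:prc},
\[
v-v_{eq}=e^{-\lambda t}p,\qquad
Z_v=\Re\Bigl[\frac{1+i\sigma}{i-\lambda}\,e^{\lambda t}\,(p-iq)\Bigr].
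\]
Since $T<3\pi$ and $\lambda\le1$, the factors $e^{-\lambda t}$ and
$e^{\lambda t}/(i-\lambda)$ are within $O(\lambda)$ of $1$ and $-i$ in
the $C^2$ norm. In that norm, therefore,
\begin{equation}\label{eq:approx}
v-v_{eq}=p+O(\lambda),\qquad Z_v=\sigma p-q+O(\varepsilon).
\end{equation}
The shear term drops out of the area, because $\Ar(p,p)=0$. What remains
is the area of a circular segment: by \eqref{eq:double},
\[
\Ar(\sigma p-q,\,p)=\frac12\iint_{0<t<t'<T}\sin(t'-t)\,dt\,dt'
=\frac{T-\sin T}2 .
\]
By \eqref{eq:bound}, the errors in \eqref{eq:approx} change this by
$O(\varepsilon T^3)$. As $T^3/(T-\sin T)$ is bounded on $(0,3\pi]$, this
proves (c).

\subsubsection*{Spiking boundary and plateau potential}

Part (c) allows $s\le0$ only if $1/\sqrt{1+\sigma^2}=O(\lambda)$. Taking
moduli in \eqref{eq:prc} identifies this quantity:
\begin{equation}\label{eq:cos}
\frac1{\sqrt{1+\sigma^2}}
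=\frac{(1-m)\,\dot v(T)}{|1-\rho\bar E|\,|\dot z(T)|}.
\end{equation}
It vanishes where the PRC is singular, namely at grazing for the hard
reset and at the saddle-node condition $m=1$ for the soft reset. In this
precise sense, a negative slope is confined to the boundary of the
spiking regime.

Now fix $\lambda\le1$, $\rho$, $v_{eq}$, $v_T$ and $w(0)$, and let
$v_R\to\mp\infty$, choosing $c$ so that the cycle closes. After division
by $|z(0)|$, the orbit tends to $\mp e^{\mu t}$ and the threshold line
tends to $\Re z=0$. Hence $T\to\pi/2$ for after-hyperpolarization and
$T\to3\pi/2$ for a plateau. In both limits $E$ is imaginary and
$\dot z(T)$ is a positive multiple of $1+i\lambda$. Equations
\eqref{eq:key} and \eqref{eq:cos} then give
$|m|\le\lambda e^{-\lambda\pi/2}<\frac14$ and $\sqrt{1+\sigma^2}<3$. The
cycles are thus stable for large $|v_R|$, and by (c) the limiting values
of $Ts$ are
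\[
\frac{\pi-2}4+O(\lambda)\quad\text{(after-hyperpolarization)},\qquad
\frac{3\pi+2}4+O(\lambda)\quad\text{(plateau)}.
\]
Robustness of synchrony is measured in \cite{CGL} by $Ts/2\pi$. At
leading order in $\lambda$, it is about ten times larger in the plateau
limit.

\subsection{Spike interaction function}

By \eqref{eq:Hspike} and \eqref{eq:prc},
\begin{equation}\label{eq:jump}
\Delta H_{spike}=\frac MT\bigl[Z_v(T)-Z_v(0)\bigr]
=\frac MT\,
\frac{\Re\bigl[(1-\rho\bar E)(1-E)\bigr]}{(1-m)\,\dot v(T)} .
\end{equation}
The denominator is positive. The numerator equals
$(1-\rho)\Re(1-E)+\rho|1-E|^2$, which is positive because $|E|<1$. This
proves (b), for hard and soft resets together. It also shows that the
jump changes sign at $m=1$ by passing through a pole.

\section{Effect of the even component}\label{sec:even}

\subsection{Origin of the even component}

The real part of \eqref{eq:prc} is
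\[
Z_v=\frac{\dot v}{|\dot z|^2}+\sigma\,\frac{\dot w}{|\dot z|^2}.
\]
Once the orbit is given, the reset rule therefore acts only through
$\sigma$. Let $H_0$ be the contribution of the first term to
\eqref{eq:Hsub}. With the scaling $|z(0)|=1$, the coefficient of
$\sigma$ is $p+O(\lambda)=v-v_{eq}+O(\lambda)$. Periodicity of $v$ gives
\[
\frac1T\int_0^T\bigl(v(t)-v_{eq}\bigr)[v(t+\phi)-v(t)]\,dt
=-\frac1{2T}\int_0^T[v(t+\phi)-v(t)]^2\,dt .
\]
Call the right side $-Q(\phi)$. Then $Q$ is even and nonnegative. This
proves (d) and completes the proof of Theorem~\ref{thm:main}.

The term $-\sigma Q$ adds $\sigma(k_{21}-k_{12})Q(\phi)$ to the right
side of \eqref{eq:pair}. It has no effect on a symmetric pair. In an
asymmetric pair it has a fixed sign, so it reinforces a frequency
difference of that sign and offsets one of the opposite sign. The
function $H_0$ need not be odd, so shear is not the only source of an
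even component.

\subsection{Phase-locking of three cells}

Chartrand et al.\ showed that an even component can also destroy locking
when all the weights are equal. For this they used three cells and the
first-harmonic model $H(\phi)=\sin\phi+b(1-\cos\phi)$, with phase in
radians. One case of that model can be solved exactly. Take unit weights
and $\omega_1=\omega_2=\omega_3+\Delta\omega$, and write
$\theta_{1,2}=\theta_3+\psi\pm\chi$. Then \eqref{eq:phase} becomes
\begin{align*}
\dot\chi&=-\sin\chi\,(2\cos\chi+\cos\psi-b\sin\psi),\\
\dot\psi&=\Delta\omega-b\cos2\chi-\cos\chi\,(3\sin\psi-b\cos\psi).
\end{align*}
An equilibrium with $\sin\chi=0$ exists if and only if
\begin{equation}\label{eq:lock}
|\Delta\omega-b|\le\sqrt{9+b^2}.
\end{equation}
Suppose that $|b|\le\frac12$. Any other equilibrium has
$|\cos\chi|\le\frac12\sqrt{1+b^2}<\frac23$, so
$|\Delta\omega-b|\le1+\frac23\sqrt{9+b^2}$, which again implies
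\eqref{eq:lock}. Thus \eqref{eq:lock} is the exact locking range.

For $b=0$ and $|\Delta\omega|<3$, the equilibrium with $\chi=0$ and
$\cos\psi>0$ is stable, its eigenvalues being $-2-\cos\psi$ and
$-3\cos\psi$. For $-\frac12\le b<0$, no locked state remains when
$b+\sqrt{9+b^2}<\Delta\omega<3$.

\section{Discussion}

\subsection{Synchronization of resonate-and-fire oscillators}

The calculation in \cite{CGL} finds the phase shift of the PRC
separately for each reset rule, evaluates the interaction function,
splits it into three components, and differentiates and expands each of
them. Two identities replace these steps here. Equation \eqref{eq:key}
ties the normalization of the PRC to stability, which settles the spike
effect. Equation \eqref{eq:area} reduces the subthreshold effect to the
area of a circular segment, with a relative error bound that is uniform
in the period. We have not computed the constant in that bound. At a
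particular damping, such as the value $\lambda=0.1$ used in \cite{CGL},
the sign of $s$ is decided by the exact formula \eqref{eq:exact} below.

\subsection{Comparison of resonator and integrator neurons}

The area formula uses nothing specific to resonance. For a leaky
integrate-and-fire neuron, $\dot v=I-v$ with $v_R<v_T<I$, the PRC is
$Z_v=1/(I-v)$. This is a strictly convex function of $v$, so its graph
lies below its chord and $s<0$, in agreement with \cite{LR,LS}. The
leaky integrator and the weakly damped resonator thus have opposite
subthreshold effects because their loops in the $(v,Z_v)$ plane have
opposite orientations.

\appendix
\section{Appendix}

\subsection{Connection to Shirasaka et al.}

The saltation matrix $C$ of \cite{SKN} is the linear map that agrees
with $DR(x_T)$ on vectors tangent to $\Th$ and sends $f(x_T)$ to
$f(x_0)$. Their jump condition is $Z(T)=C^{\top}Z(0)$. Tested on tangent
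vectors it is \eqref{eq:bc}, and tested on $f(x_T)$ it follows from the
normalization. The two adjoint problems therefore coincide, as observed
in \cite{CGL}.

\subsection{Exact subthreshold interaction function and slope}

Here $\lambda>0$ is arbitrary. By \eqref{eq:prc},
\[
\zeta(t)z(t)=\gamma,\qquad \bar\zeta(t)z(t)=\eta\,e^{i(2t-T)},
\]
where $\gamma=(1+i\sigma)/\mu$ and $\eta=\bar\zeta(T/2)\,z(T/2)$. For
$0\le\phi\le T$, the periodic extension of $z$ satisfies
$z(t+\phi)=e^{\mu\phi}z(t)$ on $(0,T-\phi)$ and
$z(t+\phi)=e^{\mu(\phi-T)}z(t)$ on $(T-\phi,T)$. The integrals of
$e^{i(2t-T)}$ over these intervals are $e^{-i\phi}\sin(T-\phi)$ and
$e^{i(T-\phi)}\sin\phi$. Using
$2\Re\zeta\,\Re z=\Re(\zeta z+\bar\zeta z)$ in \eqref{eq:Hsub}, we
obtain
\begin{align*}
2TH_{sub}(\phi)={}&
\Re\Bigl\{\gamma\bigl[(T-\phi)e^{\mu\phi}+\phi e^{\mu(\phi-T)}-T\bigr]
\Bigr\}\\
&+\bigl[e^{-\lambda\phi}\sin(T-\phi)+e^{\lambda(T-\phi)}\sin\phi
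-\sin T\bigr]\Re\eta .
\end{align*}
This is the interaction function of \cite{CGL}, whose three coefficients
are $A_{C1}=-\frac12\Re\gamma$, $A_S=-\frac12\Im\gamma$ and
$A_{C2}=\frac12\Re\eta$. Averaging the derivatives at $\phi=0$ and
$\phi=T$ gives
\begin{equation}\label{eq:exact}
2Ts=\Re\bigl[\gamma\,(\mu T-\sinh\mu T)\bigr]
+(\sinh\lambda T-\lambda\sin T)\Re\eta .
\end{equation}

\end{document}
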